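\documentclass[runningheads,a4paper]{llncs}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Routing And Sorting On The Mesh\\ In Fewer Than $3n$ Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper has two parts, both about the $n\times n$ mesh with exactly one pebble on each vertex. The classical algorithms route on this graph in $3n$ matching steps and sort in $3n+o(n)$, and the latter bound has been quoted as its sorting number. We show that neither is optimal. In the first part we route every permutation in $17n/6+O(n^{2/3})$ steps. Each of our steps is purely horizontal or purely vertical, in a sequence that does not depend on the permutation. Schemes of this kind need $2\sqrt2\,n-O(1)$ steps, so among them ours is asymptotically within $0.2\%$ of optimal. On meshes of aspect ratio $8:9$ it is asymptotically optimal among them. In the second part we construct, for all large $n$ and a suitable sorted order, a sorting network on the mesh of depth at most $(3-4\cdot10^{-5})n$. This saving is small, but it shows that the $3n$ lower bound for the snake-like order does not extend to all orders.
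\end{abstract}

\section{Permutation Routing On The Mesh}

Each vertex of a connected graph $G$ holds one pebble, and a permutation tells every pebble where to go. A \emph{step} swaps the pebbles along the edges of a matching. The \emph{routing number} $rt(G)$ of Alon, Chung and Graham \cite{ACG} is the least number of steps that suffices for every permutation. We study the mesh $P_m\times P_n$, which has $m$ columns and $n\ge m$ rows, numbered from left to right and from bottom to top.

A routing scheme has \emph{fixed axes} if each step uses only horizontal or only vertical edges, and the sequence of axes is the same for all permutations. We give such a scheme with $3m/2+4n/3+O(n^{2/3})$ steps, and we show that every such scheme needs $2\sqrt{2mn}-O(1)$ steps.

\subsection{Introduction And Prior Results}

The standard method permutes within the rows, then within the columns, and then within the rows again \cite{AB,ACG}. It has fixed axes and gives
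\begin{equation}\label{eq:classic}
rt(P_m\times P_n)\le 2m+n .
\end{equation}
It is also used to move qubits on a grid \cite{CSU}. If a vertex may hold a bounded queue of packets, the diameter bound $2n-2$ can be reached on the square mesh \cite{LMT}. With one pebble per vertex, we know of no earlier improvement on the leading term $3n$.

We use two standard facts.
\begin{description}
\item[K\H{o}nig's theorem.] If all degrees of a bipartite multigraph are divisible by $q$, its edges can be divided into $q$ classes, each containing a $1/q$ fraction of the edges at every vertex.
\item[Hoeffding's inequality \cite{Hoe}.] In a uniformly random subset of given size of $N$ items, the number of marked items deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/N}$.
\end{description}

\subsection{Routing On Paths And Strips}

Consider a 0-1 word of length $N$ with $c$ zeros. For $0\le y\le N$ let
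\[
\Phi(y)=\#\{\text{ones in positions}\le y\}+\#\{\text{zeros in positions}>y\}.
\]
The two terms differ by $y-c$. Hence $\Phi(y)\ge|y-c|$, with equality exactly when one of them vanishes. We then say that the word is \emph{split at $y$}. It is sorted if and only if it is split at $c$. The next lemma is the usual height function analysis of odd-even transposition sort. That algorithm is known to route on a path within one step of the optimum \cite{KSY}.

\begin{lemma}\label{lem:oe}
Suppose $\Phi(y)\le\max(|y-c|,A)$ for all $y$, as is always true for $A=N$. After $t$ steps of odd-even transposition sort, $\Phi(y)\le\max(|y-c|,A-t+1)$ for all $y$. No comparator increases any $\Phi(y)$.
\end{lemma}

\begin{proof}
A comparator on positions $y,y+1$ can change only $\Phi(y)$. Checking the four inputs shows that the new value is $\max(\Phi(y-1),\Phi(y+1))-1$, which is at most the old one. The word is always split at $0$ and $N$. By induction, if step $t$ compares $y$ and $y+1$, then afterwards $\Phi(y)\le\max(|y-c|,A-t)$. Every other $y$ retains its bound from time $t-1$.\qed
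\end{proof}

Now take a strip made of $w$ adjacent lines of length $N$. Its $i$th \emph{level} consists of the $i$th vertices of the lines. A \emph{task} gives each pebble a target level, with $w$ pebbles for each level. For $a\le b$ let $F^+(a,b)$ count the pebbles going from levels $\le a$ to levels $>b$, and let $F^-(a,b)$ count those going from levels $>b$ to levels $\le a$. The task has \emph{load} at most $T\ge0$ if
\[
2F^{\pm}(a,b)/w+(b-a)\le T\qquad\text{whenever }F^{\pm}(a,b)>0 .
\]
Reversing time or reflecting the strip does not change the load.

\begin{lemma}\label{lem:strip}
A task of load at most $T$ can be carried out in $T+O(w+N^{2/3})$ steps, whose axes depend only on $w$, $N$ and $T$. If $w=1$ then $\lceil T\rceil+1$ steps suffice.
\end{lemma}

\begin{proof}
For $w=1$ run odd-even transposition sort on the targets. If the targets $\le c$ are regarded as zeros, then $\Phi(y)$ equals $2F^+(y,c)+c-y$ for $y\le c$ and $2F^-(c,y)+y-c$ for $y\ge c$. So Lemma~\ref{lem:oe} applies with $A=T$ for every $c$.

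In general, cut the strip into $r=\lceil N^{1/3}\rceil$ blocks of at most $\ell=\lceil N/r\rceil$ levels. If $M_{ij}$ pebbles go from block $i$ to block $j$, give $\lfloor M_{ij}/w\rfloor$ of them to each line. Fewer than $wr^2$ pebbles remain, and the number of them starting, or ending, in any block is divisible by $w$. Share them among the lines by K\H{o}nig's theorem. Using (\ref{eq:classic}), rearrange each block so that every pebble is on its line, and give it a place on this line in its target block.

If $b-a\ge2\ell$, at most $F^+(a+\ell,b-\ell)/w+r^2$ pebbles of a line go from positions $\le a$ to positions $>b$, and none do if $F^+(a+\ell,b-\ell)=0$. If $b-a<2\ell$, first decrease $a$ by $2\ell$, which changes the count by at most $2\ell$. The other direction is symmetric. So every line has load $T+O(\ell+r^2)$. Route along the lines and rearrange each block once more.\qed
\end{proof}

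\subsection{Routing In $17n/6$ Steps}

\begin{theorem}\label{thm:route}
For $m\le n$ there is a routing scheme with fixed axes for $P_m\times P_n$ that takes $3m/2+4n/3+O(n^{2/3})$ steps. In particular,
\[
rt(P_n\times P_n)\le \tfrac{17}{6}\,n+O(n^{2/3}).
\]
\end{theorem}

We replace the three long phases by five short ones. The difficulty is that the mesh is always full. Between two vertical phases of $2n/3$ steps each, the whole top row must be occupied by pebbles that start and end in the upper two thirds. We have to find such pebbles for every column without overloading the horizontal phases.

By (\ref{eq:classic}) we may assume that $n$ is large and $n\le2m$. Let $k=\lfloor m^{1/3}\rfloor$, and suppose for now that $48k^2$ divides $m$. Divide the mesh into $2k$ vertical strips of width $w=m/(2k)=\Theta(n^{2/3})$. A \emph{cell} is the intersection of a row and a strip. Each pebble will be given a \emph{first strip}, a \emph{transfer row} and a \emph{second strip}, and will move as follows.

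\begin{center}
\begin{tabular}{c@{\quad}l@{\quad}c}
\hline
Phase & Move & Steps, up to $O(n^{2/3})$\\ \hline
1 & along its row to its first strip & $m/2$\\
2 & inside that strip to its transfer row & $2n/3$\\
3 & along that row to its second strip & $m/2$\\
4 & inside that strip to its destination row & $2n/3$\\
5 & along that row to its destination & $m/2$\\ \hline
\end{tabular}
\end{center}

\noindent We must check that each cell holds $w$ pebbles after each phase, and that the loads are as stated.

\subsubsection{Choosing The Strips:}
Regard each pebble as an edge from its source cell to its destination cell. This bipartite multigraph is $w$-regular. Put $p=5w/(24k)$, which is an integer. By K\H{o}nig's theorem we can divide the pebbles into the following classes.
\begin{itemize}
\item For each $u\in\{1,\dots,k\}$ there are four classes, which together form \emph{group} $u$. They are labeled \emph{top} or \emph{bottom} and colored $L$ or $R$, in all four ways. Each has $p$ pebbles starting and $p$ ending in every cell.
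\item There are two classes of \emph{fillers}, colored $L$ and $R$. Each has $w/12$ pebbles starting and $w/12$ ending in every cell.
\end{itemize}
The colors refer to the left and right halves of the mesh.

Let $v=k+1-u$. A pebble of group $u$ has first strip $u$ or $2k+1-u$. It takes the one on the side of its color, unless this is more than $k$ strips from its source, in which case it takes the other. Its second strip is $v$ or $2k+1-v$, chosen by the same rule with its destination in place of its source. A filler takes the strips on the side of its color that are congruent modulo $k$ to its source strip and to its destination strip. In no phase does a pebble change its strip number by more than $k$.

Among the top pebbles of group $u$ that start in a given row, first strip $u$ is taken by $(k+u)p$ pebbles of color $L$ and by $(k-u)p$ of color $R$. By symmetry,
\begin{equation}\label{eq:balance}
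\text{each row sends to each first strip }2kp=\tfrac{5w}{12}\text{ top pebbles, }\tfrac{5w}{12}\text{ bottom pebbles and }\tfrac w6\text{ fillers.}
\end{equation}
The same holds for second strips and destination rows. So each cell holds $w$ pebbles after Phases 1 and 4.

\subsubsection{Choosing The Transfer Rows:}
A pebble of a group has \emph{type} $LL$, $LR$, $RL$ or $RR$, according to the sides of its first and second strips. Within a group, a \emph{parallel pair} consists of an $LL$ and an $RR$ pebble, and a \emph{crossing pair} consists of an $LR$ and an $RL$ pebble. Either kind of pair has one pebble for each first strip and one for each second strip of the group. Put $J=\lfloor n/3\rfloor$.

\begin{lemma}\label{lem:select}
In each group we can choose disjoint pairs of top pebbles, $w$ pairs for each row $n+1-j$ with $1\le j\le J$, so that at most $w/2$ of the pairs of this row are crossing, and all their pebbles start and end above row $J-j$.
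\end{lemma}

\begin{proof}
Let $h_j=J-j$. Call a top pebble of the group \emph{$j$-eligible} if it starts and ends above row $h_j$. Write $LL_j$ for the number of $j$-eligible pebbles of type $LL$, and similarly for the other types. These numbers are nondecreasing in $j$. Put
\[
A_j=\min(LL_j,RR_j),\qquad C_j=\min(LR_j,RL_j),\qquad C_0=0 .
\]

The top class of color $L$ has $2knp$ pebbles. Of these, $(k+u)(n-h_j)p$ start above row $h_j$ in strips $\le k+u$, and $(k+v)(n-h_j)p$ end above row $h_j$ in strips $\le k+v$. A pebble doing both is $j$-eligible and has type $LL$. Hence $LL_j\ge kp(n-3h_j)\ge3kpj$. The same holds for $RR_j$, so
\begin{equation}\label{eq:s1}
A_j\ge \tfrac58\,wj .
\end{equation}

Next let $1\le i\le j$. By (\ref{eq:balance}), $2kp(n-h_i)$ top pebbles of the group start above row $h_i$ and use the left first strip. Discard those that end in rows $\le h_j$, of which there are at most $4kph_j$. Also discard those that use the right second strip and end in rows $h_j+1,\dots,h_i$, of which there are at most $2kp(h_i-h_j)$. Every remaining pebble is counted by $LL_j$ or by $LR_i$. Thus $LL_j+LR_i\ge2kp(n-2h_i-h_j)$. Exchanging left with right, or sources with destinations, gives the other three combinations of types. Therefore
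\begin{equation}\label{eq:s2}
A_j+C_i\ge\tfrac5{12}\,w(2i+j).
\end{equation}
Adding $2/5$ of (\ref{eq:s1}) to $3/5$ of (\ref{eq:s2}) yields
\begin{equation}\label{eq:s3}
A_j+C_i\ge \tfrac12\,w(i+j),
\end{equation}
and by (\ref{eq:s1}) this also holds for $i=0$.

Define $c_0=0$ and $c_j=\min(c_{j-1}+w/2,\,C_j)$. For $j=1,\dots,J$ in turn, take for row $n+1-j$ exactly $c_j-c_{j-1}$ crossing pairs and $w-(c_j-c_{j-1})$ parallel pairs of unused $j$-eligible pebbles. There are enough crossing pairs because $c_j\le C_j$. Also $c_j=C_i+(j-i)w/2$ for some $0\le i\le j$. So the number of parallel pairs needed up to this point is $jw-c_j=w(i+j)/2-C_i$, which is at most $A_j$ by (\ref{eq:s3}).\qed
\end{proof}

This fills the upper $J$ transfer rows. The lower $J$ are filled with bottom pebbles in the mirror image way. It remains to fill the $n-2J$ \emph{central} rows.

By (\ref{eq:balance}) and its analogue for second strips, a group has equally many $LL$ and $RR$ pebbles, and equally many $LR$ and $RL$ pebbles. So its unused pebbles can be arranged in $5wn/6-2Jw$ pairs. By K\H{o}nig's theorem the fillers can be divided into $wn/6$ \emph{bundles}, each having one pebble for every first strip and one for every second strip. Choose integers $d_y$, one for each central row $y$, as equal as possible and with sum $wn/6$. Then $d_y=w/2+O(1)$. Distribute the bundles and the unused pairs uniformly at random, so that row $y$ gets $d_y$ bundles and $w-d_y$ pairs of each group. Now each cell also holds $w$ pebbles after Phases 2 and 3.

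\subsubsection{The Horizontal Phases:}

\begin{lemma}\label{lem:hor}
In Phases 1, 3 and 5 every row has load at most $m/2+O(w)$.
\end{lemma}

\begin{proof}
For $0\le a\le b\le2k$ let $D=\max(0,k-b+a)$, and let $F$ count the pebbles of a given row going from strips $\le a$ to strips $>b$. We show that
\begin{equation}\label{eq:hor}
F\le wD/2+O(w).
\end{equation}
The leftward count is symmetric. This proves the lemma, because moving a cut to a strip boundary changes the count by at most $w$, and no pebble travels farther than $m/2+w$.

Consider Phase 1. There are at most $D(D+1)/2$ choices of a strip $\le a$ and a strip $>b$ at distance at most $k$. Each choice accounts for at most $4p$ pebbles of the groups, since a strip is a first strip of only one group. As $D\le k$, these pebbles contribute at most $2kp(D+1)=5w(D+1)/12$. A filler that changes strips moves by exactly $k$, so fillers contribute at most $wD/12$. This gives (\ref{eq:hor}). Phase 5 is the same with time reversed.

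For Phase 3 let $g_u\le w/2+O(1)$ be the number of crossing pairs of group $u$ in the row. Strip $u$ sends $g_u$ pebbles to strip $k+u$, strip $2k+1-u$ sends $g_u$ pebbles to strip $k+1-u$, and all other pebbles stay in their half. Tasks of this form are preserved by reflection and by time reversal, which reverses the sequence $(g_u)$. Applying both if necessary, we may assume $a\le k$.
\begin{description}
\item[Case 1: $b\ge k$.] Only crossing pebbles from $D$ strips are counted, so (\ref{eq:hor}) holds.
\item[Case 2: $b<k$ and $a\le k-b$.] Here $F\le aw\le wD/2$.
\item[Case 3: $b<k$ and $a>k-b$.] A counted pebble either crosses from a strip $\le a$ or ends in strips $b+1,\dots,k$. These strips receive $\sum_{u\le k-b}g_u$ pebbles from the right half, which are not counted. Hence
\[
F\le\sum_{u\le a}g_u+(k-b)w-\sum_{u\le k-b}g_u\le(k-b)w+(a-k+b)\frac w2+O(k)=\frac{wD}2+O(k).
\]
\end{description}
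Since $k=O(w)$, this completes the proof.\qed
\end{proof}

\subsubsection{The Vertical Phases:}

\begin{lemma}\label{lem:ver}
With probability $1-o(1)$, in Phases 2 and 4 every strip has load at most $2n/3+O(n/w)$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider upward moves in Phase 2. Fix a strip. Let $F(a,b)$ count its pebbles that start in rows $\le a$ and have transfer rows $>b$, where we also allow $a>b$. Put
\[
f(a,b)=\tfrac w2\,(n-J-b+a).
\]
If $b\ge n-J$, the counted pebbles are top pebbles that start above row $J-(n-b)$. So (\ref{eq:balance}) gives $F(a,b)\le\max(0,f(a,b))$. If $a\le b\le J$, then $F(a,b)\le aw\le f(a,b)$, because $a+b\le n-J$.

Now let $J<b<n-J$. The lower $J$ transfer rows hold $Jw$ pebbles of the strip. All of them are bottom pebbles, so at most $w(n-a)/2$ of them start above row $a$. Hence for every $a$,
\[
F(a,J)\le aw-Jw+w(n-a)/2=f(a,J).
\]
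We have also seen that $F(a,n-J)\le f(a,n-J)$. Neither of these two counts is random. A pebble assigned to the central rows lies above row $b$ with probability $(n-J-b)/(n-2J)+O(1/w)$. So the expectation of $F(a,b)$ is within $O(n)$ of the linear interpolation between the two counts. As $f$ is linear in $b$, the expectation is at most $f(a,b)+O(n)$.

Apply Hoeffding's inequality to the pairs and to the bundles. In either case a deviation of $n$ has probability at most $2e^{-2n/w}$. There are $O(kn^2)$ counts, so with probability $1-o(1)$ all of them satisfy $F(a,b)\le f(a,b)+O(n)$. Thus $2F(a,b)/w+b-a\le n-J+O(n/w)$ whenever $a\le b$ and $F(a,b)>0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:route}]
If $48k^2$ divides $m$, combine Lemmas~\ref{lem:strip}, \ref{lem:hor} and \ref{lem:ver}. Otherwise let $r=O(n^{2/3})$ be the remainder. By K\H{o}nig's theorem, choose $r$ disjoint sets of pebbles, each with one pebble starting and one ending in every row. Assign these sets to the $r$ columns in the middle of the mesh. A set enters its column in Phase 1 and leaves it in Phase 5. The $n$ steps needed to route it along the column are shared between Phases 2 and 4, and Phase 3 returns it to where it was.

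In each row, number the sources and the destinations of the other pebbles from left to right. This defines a permutation of $P_{m-r}\times P_n$, which we route as above on the remaining columns. In a horizontal phase each row has $r$ extra pebbles, which travel at most $m/2+r$, and the endpoints of the other pebbles shift by at most $r$. So the loads grow by $O(r)$.\qed
\end{proof}

\subsection{Fixed Axes Need $2\sqrt2\,n$ Steps}

The next proof watches a corner, as do the lower bounds for sorting in \cite{Ku1,SS}.

\begin{theorem}\label{thm:lower}
Let $2\le m\le n$. A routing scheme with fixed axes for $P_m\times P_n$ has more than $2\sqrt{2mn}-5$ steps. If $n\ge2m$, it has more than $2m+n-5$ steps.
\end{theorem}

\begin{proof}
Let the scheme have $T$ steps, and consider the pebble at a fixed corner after step $t$. It started in a rectangle $R_t$ at that corner, whose numbers of rows and columns add up to at most $t+2$. It ends in a rectangle $R'_t$, for which they add up to at most $T-t+2$. Both rectangles are determined by the sequence of axes. We have $|R_t|+|R'_t|>mn$, since otherwise some permutation maps all of $R_t$ outside $R'_t$.

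Since $|R_0|=|R'_T|=1$, there is a first $t\ge1$ with $|R_t|>mn/2$. Then $|R'_{t-1}|>mn/2$ as well. The width and height of a rectangle with more than $mn/2$ vertices add up to more than $\sqrt{2mn}$. If $n\ge2m$ they add up to more than $m+n/2$, because the width is at most $m$. For $R_t$ and $R'_{t-1}$ together this sum is at most $T+5$.\qed
\end{proof}

On the square mesh the two constants are $2\sqrt2=2.828\ldots$ and $17/6=2.833\ldots$. When $n=9m/8$, both theorems give $3m+O(m^{2/3})$.

\section{The Sorting Number Of The Mesh}

Banerjee and Richards \cite{BR} introduced the following analogue of the routing number.

\begin{definition}[Sorting Number]
A sorting network on $G$ is a fixed sequence of matchings, in which each edge is a swap or a directed comparator, that arranges every input according to one fixed order of the vertices. Its depth is the number of matchings. The sorting number $st(G)$ is the least depth over all networks and all orders.
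\end{definition}

Schnorr and Shamir \cite{SS} sort the square mesh into snake-like order in $3n+o(n)$ steps. They and Kunde \cite{Ku1} proved a matching lower bound for that order. On this basis $3n+o(n)$ is listed as the sorting number of the mesh in \cite{BR,BRS}. However, $st$ is a minimum over all orders, and the best lower bound we know that holds for every order is about $2.27n$, due to Han, Igarashi and Truszczy\'nski \cite{HIT}. Faster algorithms, such as the $2n+o(n)$ algorithm of \cite{KSS}, keep several items at a vertex. We show that a comparator network can beat $3n$. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\caption{Leading Terms For The $n\times n$ Mesh With One Pebble Per Vertex}\label{tab}
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline\hline
Problem & Lower Bound & Earlier Upper Bound & New Upper Bound\\ \hline
Routing & $2n$ (diameter) & $3n$ \cite{ACG} & $17n/6$\\
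Routing, fixed axes & $2\sqrt2\,n$ (Theorem~\ref{thm:lower}) & $3n$ \cite{ACG} & $17n/6$\\
Sorting, snake-like order & $3n$ \cite{Ku1,SS} & $3n$ \cite{SS} & \\
Sorting, best order & $2.27n$ \cite{HIT} & $3n$ \cite{SS} & $2.99996n$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:sort}
For all sufficiently large $n$, $\;st(P_n\times P_n)\le(3-4\cdot10^{-5})\,n$.
\end{theorem}

The classical network makes the columns alike, sorts the columns, and then sorts the rows. We overlap the first two of these stages, at the price of leaving the outer columns slightly unlike the others. We then choose a sorted order in which this error costs less time than the overlap saves.

By the 0-1 principle we consider only inputs of zeros and ones. A set of vertices is \emph{dirty} if it holds both values. Columns are sorted with the zeros at the bottom. All error terms are uniform over the inputs.

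\subsection{Mixing}

The following operation is a form of the sort-and-unshuffle step of \cite{SS}. Let $\ell=n^{0.9}$, and cut a rectangle with sides $\Omega(n^{0.95})$ into a grid of blocks with sides $\Theta(\ell)$. To \emph{level} a block is to sort it into row-by-row order. By shearsort \cite{SSS} and (\ref{eq:classic}), a rectangle with sides at most $d$ can be sorted into any order in $O(d\log d)$ steps. So leveling takes $o(n)$ steps.

To \emph{mix the columns} by a permutation $\sigma$, level all blocks, apply $\sigma$ in every row, and level all blocks again. Up to $o(n)$, this takes no more steps than the width of the rectangle, and by Lemma~\ref{lem:strip} no more than the load of $\sigma$. Rows are mixed in the same way, with rows and columns exchanged.

Call a permutation $\sigma$ of $N\le n$ positions \emph{scattering} if $|\sigma(I)\cap I'|=|I||I'|/N+O(n^{0.55})$ for all intervals $I,I'$. By Hoeffding's inequality a random permutation is scattering with high probability.

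\begin{lemma}\label{lem:mix}
Fix an interval $Y$ of rows. For a column of blocks $X$, let $z(X)$ be the mean number of zeros that its columns have in $Y$ before mixing. Let $\omega(X,X')$ be the fraction of the columns of $X'$ that $\sigma$ takes from $X$. After mixing, every column of $X'$ has
\[
\sum_X\omega(X,X')\,z(X)+O(\ell)
\]
zeros in $Y$. If $\sigma$ is scattering, this is the mean over all columns of the rectangle, up to $O(\ell)$.
\end{lemma}

\begin{proof}
Rounding $Y$ to a union of blocks costs $O(\ell)$. The columns of a leveled block differ by at most one zero, so each leveling contributes an error $O(n/\ell)$. For scattering $\sigma$, replacing the weights $\omega$ by weights proportional to the widths costs $O\big((n/\ell)\cdot(n^{0.55}/\ell)\cdot n\big)=O(\ell)$.\qed
\end{proof}

The next lemma is the known bound for rectangles \cite{Ku2,SS}. We include a proof that needs no divisibility assumptions.

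\begin{lemma}\label{lem:rect}
A rectangle with sides $a,b=\Theta(n)$ can be sorted into some order in $2a+b+o(n)$ steps, and into any prescribed order in twice as many.
\end{lemma}

\begin{proof}
Say there are $a$ columns. Mix them by a scattering permutation and sort each of them. Only $O(\ell)$ consecutive rows are now dirty. Cut the rectangle into horizontal slabs of height $\Theta(n^{0.95})$, and by vertical lines into tiles of width $\Theta(n^{0.97})$. Order the tiles along a snake. Mix the rows of each slab by a scattering permutation, and sort each row in the direction of the snake.

The rows of a slab have the same number of zeros up to $O(\ell)$. If two slabs are dirty, the lower has $O(n^{0.95})$ ones per row and the upper has $O(n^{0.95})$ zeros per row. In either case there are two consecutive tiles with only zeros before them and only ones after them. Sort the odd pairs of consecutive tiles and then the even pairs, in $o(n)$ steps. The second claim follows from (\ref{eq:classic}).\qed
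\end{proof}

\subsection{An Upper Bound}

We have not optimized the constants. Put
\[
s=10^{-4},\qquad \delta=4\cdot10^{-6},\qquad \eta=32s^3/\delta=8\cdot10^{-6},\qquad S=\lceil sn\rceil .
\]
The two \emph{margins} are the outer $S$ columns on either side, and the two \emph{wide margins} are the outer $2S$ columns. The two \emph{end zones} are the lowest and the highest $2S$ rows, and the other rows form the \emph{middle zone}. In Stages 1 and 2 below, blocks respect these boundaries.

We also cut the mesh into $1/\delta$ horizontal \emph{bands} of nearly equal height, directed alternately to the right and to the left. The vertical line after column $\lfloor n/2\rfloor$ cuts each band into a first and a second half, named according to its direction. The \emph{core} of a band consists of its $\lfloor\delta n/4\rfloor$ central columns. The second half of a band and the first half of the next band form a rectangle, which we call a \emph{brick}. The very first and the very last half are bricks by themselves. The sorted order lists the bricks in sequence, each in the order given by Lemma~\ref{lem:rect}. The shift by half a band is borrowed from Leighton's columnsort \cite{Lei}.

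Fix a scattering permutation $\sigma$ of the $n$ columns. After changing $O(n^{0.55})$ values, we may assume that it sends equally many columns from the left wide margin to the right one as from the right to the left. We derive two permutations from it.
\begin{itemize}
\item To get $\sigma_1$, rearrange the destinations of the columns of each margin into increasing order.
\item To get $\sigma_2$, pair the columns that go from the left wide margin to the right one with those that go the other way, and exchange the destinations within each pair.
\end{itemize}

\begin{lemma}\label{lem:loads}
The load of $\sigma_1$ is at most $(1-s)n+o(n)$, and that of $\sigma_2$ is at most $(1-2s)n+o(n)$.
\end{lemma}

\begin{proof}
Measure positions and counts in units of $n$, and omit $o(1)$ terms. By symmetry we consider only $F=F^+$. For $\sigma$ we have $F(a,b)=a(1-b)$, so
\[
2F(a,b)+b-a=q(a,b):=a(1-b)+b(1-a).
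\]
Note that $q(a,b)\le1-r$ if $a$ or $b$ lies in $[r,1-r]$.

For $\sigma_1$ and $s\le a\le1-s$, the count is the same as for $\sigma$. If $a<s$ and $F(a,b)>0$, then $F(a,b)=s(1-b)-(s-a)$, since the margin is sent out in increasing order. Hence $2F(a,b)+b-a\le q(s,b)\le1-s$. If $a>1-s$, then $F(a,b)\le1-b$ gives the bound $2s$.

For $\sigma_2$ the count is exactly zero if $a\le2s$ and $b\ge1-2s$. If both cuts lie in the same wide margin, then $2F(a,b)+b-a\le4s$. Otherwise no redirected column is counted, and one of $a,b$ lies in $[2s,1-2s]$. This gives the bound $q(a,b)\le1-2s$.\qed
\end{proof}

\noindent The network has seven stages. The last column gives their depths in units of $n$, up to $o(1)$. These follow from Lemmas~\ref{lem:rect} and \ref{lem:loads}.

\begin{center}
\begin{tabular}{c@{\quad}p{9.2cm}@{\quad}l}
\hline
Stage & Operation & Depth\\ \hline
1 & Mix the columns of each margin by a scattering permutation. Meanwhile run $S$ odd-even steps in all the remaining columns. & $s$\\
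2 & Mix the columns of the middle zone by $\sigma_1$. Meanwhile, in each end zone, mix the columns by $\sigma_2$ and then run $S$ odd-even steps in every column of the zone. & $1-s$\\
3 & Run odd-even steps in every column. & $1-s+11s^2$\\
4 & Mix the rows of each band by a scattering permutation. & $\delta$\\
5 & Run odd-even steps in every row, in the direction of its band. & $1/2+3\eta$\\
6 & Sort each core into column-by-column order, in the direction of its band. & $3\delta$\\
7 & Sort each brick. & $1/2+4\delta$\\ \hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:cols}
After Stage 3 every column is sorted. Its number of zeros differs from the mean over all columns by $o(n)$ outside the wide margins, and by at most $8s^2n+o(n)$ inside them.
\end{lemma}

\begin{proof}
After Stage 1 the columns of a margin have the same number of zeros in every interval of rows, up to $O(\ell)$. So by Lemma~\ref{lem:mix}, mixing by $\sigma_1$ has the same effect on these numbers as mixing by $\sigma$.

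Passing from $\sigma$ to $\sigma_2$ changes the weights $\omega(\cdot,X')$ only if $X'$ lies in a wide margin, and then it moves a total weight $2s+o(1)$. An end zone contributes between $0$ and $2S$ to the number of zeros of a column, and likewise to $\Phi(y)$. Hence the mixing in Stage 2 brings each of these quantities within
\[
2\cdot 2s\cdot2S+o(n)=8s^2n+o(n)
\]
of its mean over all columns after Stage 1. Outside the wide margins the error is $o(n)$. Comparators inside a column preserve its number of zeros and do not increase $\Phi$. This proves the second claim.

By Lemma~\ref{lem:oe}, the first claim follows if after Stage 2, for every $y$, each column is split at $y$ or satisfies
\begin{equation}\label{eq:phi}
\Phi(y)\le(1-s+10s^2)n+o(n).
\end{equation}

First let $S\le y\le n-S$, so that $|y-c|\le n-S$ for every $0\le c\le n$. By Lemma~\ref{lem:oe}, after Stage 1 every column outside the margins has $\Phi(y)\le n-S+1$. The mean over all columns is therefore at most $(1-s+2s^2)n+O(1)$. Adding the error of Stage 2 gives (\ref{eq:phi}).

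Now let $y<S$, and let $\Phi'$ be the function $\Phi$ of the $2S$ entries of the column in the lower end zone. After the odd-even steps of Stage 2, either $\Phi'(y)\le S+1$ or these entries are split at $y$. If there is no one in positions $\le y$, the whole column is split at $y$. If the zone has no zero in positions $>y$, then $\Phi'(y)\le y<S$. So unless the column is split at $y$, we have $\Phi(y)\le\Phi'(y)+n-2S\le n-S+1$. The case $y>n-S$ is symmetric.\qed
\end{proof}

\begin{lemma}\label{lem:halve}
After Stage 6, in every band the first half holds only zeros or the second half holds only ones.
\end{lemma}

\begin{proof}
Fix a band. By Lemma~\ref{lem:cols} there is $\kappa\in[0,1]$ such that, before Stage 4, the fraction of zeros in a column of the band is $\kappa+o(1)$ outside the wide margins. Inside them it is within $8s^2/\delta+o(1)$ of $\kappa$. The wide margins have $4S$ columns, and $4s\cdot8s^2/\delta=\eta$. So by Lemma~\ref{lem:mix}, after Stage 4 a row of the band with $c$ zeros, read in the direction of the band, satisfies
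\[
|c-\kappa n|\le\eta n+o(n),\qquad \Phi(y)\le(1-\kappa)y+\kappa(n-y)+\eta n+o(n).
\]
Moreover, $c$ is the same in all rows of the band up to $o(n)$. It follows that $\Phi(y)\le n/2+|c-n/2|+2\eta n+o(n)$ for all $y$. By Lemma~\ref{lem:oe}, after Stage 5 we have, for large $n$,
\begin{equation}\label{eq:row}
\Phi(y)\le\max\big(|y-c|,\ |c-n/2|-\eta n/2\big).
\end{equation}
In particular, every row is split at the boundary between the two halves.

If all rows have only zeros in the first half, or all have only ones in the second half, then the claim already holds and Stage 6 preserves it. Otherwise some row has $c\le n/2$ and another has $c\ge n/2$. Then $c=n/2+o(n)$ in every row, and by (\ref{eq:row}) every row is sorted. So there are only zeros before the core and only ones after it, and Stage 6 sorts the whole band column by column.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:sort}]
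By Lemma~\ref{lem:cols}, after Stage 3 there is a window of $16s^2n+o(n)<\delta n/4$ rows with only zeros below it and only ones above it. Stages 4 to 6 keep every pebble in its band.

If the window lies in one band, then by Lemma~\ref{lem:halve} some half of this band has only zeros before it and only ones after it. Suppose instead that the window meets two bands. The lower band has too few ones to fill its second half, so after Stage 6 its first half holds only zeros. Likewise the second half of the upper band holds only ones. In both cases some brick has only zeros before it and only ones after it, and Stage 7 completes the sort.

The depth is $(3-s+11s^2+8\delta+3\eta)n+o(n)=(3-4.389\cdot10^{-5})n+o(n)$.\qed
\end{proof}

We have not determined the leading constant of either $rt(P_n\times P_n)$ or $st(P_n\times P_n)$. In particular, we do not know whether every permutation can be routed in $2n+o(n)$ steps. By Theorem~\ref{thm:lower}, a scheme achieving this cannot have fixed axes.

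\end{document}
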